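# Work-Optimal Deterministic Suffix Array Construction in BSP: $O(\alpha(p))$ Supersteps for $n\ge p^{1+\varepsilon}$, and $O(1)$ for $n\ge p^{\log^* p}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic BSP algorithm that builds the suffix array of a string of length $n$, over an integer alphabet of size $\sigma\le n$, on $p$ processors with $O(n/p)$ local computation and communication. For $n\ge p^{1+\varepsilon}$, with $\varepsilon>0$ fixed, it takes $O(\alpha(p))$ supersteps, where $\alpha$ is the inverse Ackermann function. It takes $O(1)$ supersteps if, in addition, $n\ge p^{\log^*p}$ or $\sigma\le n^{1/\log^*p}$. The previous work-optimal bound, due to Pace and Tiskin, was $O(\log\log p)$ supersteps for $n\ge p^{9/2}$. An inverse-Ackermann round bound was recently obtained in a model that does not charge for local computation, with the work complexity left open.

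## 1 Introduction

The suffix array of Manber and Myers [13] underlies much of text indexing and data compression. We study how little synchronisation is needed to build it in parallel with linear total work.

**Definition 1.** Let $x=x[0]\ldots x[n-1]$ be a string with suffixes $s_i=x[i]\ldots x[n-1]$. Its *suffix array* $SA_x$ lists the indices $0,\ldots,n-1$ in increasing lexicographic order of $s_i$.

### 1.1 Notation, Assumptions and Restrictions

We write $[i:j]$ and $[i:j)$ for closed and half-open integer intervals. The substring $x[i:i+t)$ is the *window* of length $t$ at $i$. The length of the longest common prefix of $s_i$ and $s_j$ is $\mathrm{lcp}(i,j)$. Tuples are compared lexicographically, and logarithms are binary.

The input has length $n$ and alphabet $[1:\sigma]$, where $2\le\sigma\le n$. Machine words have $\Theta(\log n)$ bits. The algorithm also sorts the suffixes of auxiliary strings, whose length we denote by $m$. Their lengths and symbols are positive integers of size $O(n)$. All these strings are padded with $0$ on both sides, which changes neither the order nor the lcp of two distinct suffixes.

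We fix $\varepsilon>0$ and assume $p\ge2$ and $n\ge p^{1+\varepsilon}$. Hidden constants depend on $\varepsilon$ only. Put
$$M=n/p,\qquad T=\text{the largest power of two not exceeding }M^{1/6}.$$
Since $M\ge n^{\varepsilon/(1+\varepsilon)}$, a word has $O(1)$ digits in base $T$. We may assume that $n$ exceeds a suitable constant, as smaller inputs can be handled by one processor.

The Ackermann hierarchy is given by $A_1(k)=2k$ and, for $r\ge2$,
$$A_r(0)=1,\qquad A_r(k+1)=A_{r-1}(A_r(k)).$$
For $k\ge1$, the value $A_r(k)$ is increasing in $k$ and non-decreasing in $r$. Hence $A_r(k)\ge2^k$ for $r\ge2$, and $A_r(k+1)\ge2^{A_r(k)}$ for $r\ge3$. The inverses are
$$\alpha_r(z)=\min\{k\ge1: A_r(k)\ge z\},\qquad \alpha(z)=\min\{r\ge1:\alpha_r(z)\le3\}.$$
Thus $\alpha_3=\log^*$. Also $\alpha(z)\le\log^*z+3$, because $A_{r+1}(3)=A_r(4)\ge2^{A_r(3)}$ for $r\ge3$.

### 1.2 Problem Overview

Kärkkäinen, Sanders and Burkhardt [8] construct suffix arrays in linear sequential time using difference covers. Their BSP version has $O(n/p)$ computation and communication and takes $O(\log^2p)$ supersteps. Pace and Tiskin [14] thin the sample faster at each recursion level and obtain $O(\log\log p)$ supersteps at the same costs, for $n\ge p^{9/2}$. They ask whether $O(1)$ supersteps suffice.

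Later progress took place in models where local computation is free. In the massively parallel computation (MPC) model, Gilbert et al. [5] achieve $O(1)$ rounds with a polynomial overhead in total space. Golan and Kraus [6] achieve $O(\log\log n)$ rounds in the congested clique. Charalampopoulos, Gorbachev, Kociumaka and Pissis [3] give a deterministic MPC trade-off, ranging from $O(1)$ rounds with $O(n\log^*n)$ total space to $O(\alpha(n))$ rounds with $O(n)$ total space. They expect near-linear work to be attainable, but leave the work complexity open. They also identify the sorting of windows of length $O(\log^*n)$ as the obstacle to constant rounds in linear space.

Our result bounds computation, communication and synchronisation together.

**Theorem 1.** *Fix $\varepsilon>0$. Let $p\ge2$, $n\ge p^{1+\varepsilon}$ and $2\le\sigma\le n$, and put*
$$h=\frac{\log n}{\log\min(\sigma,p)}.$$
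*For every integer $r\ge3$, the suffix array of a string of length $n$ over $[1:\sigma]$ can be constructed deterministically on $p$ BSP processors in $O(r)$ supersteps, with local computation and communication*
$$O\!\left(\Big(1+\frac{\alpha_r(p)}{h}\Big)\frac np\right).$$

Taking $r=\max(3,\alpha(p))$, or $r$ constant, gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, local computation and communication $O(n/p)$ are achieved deterministically in*

- *(a) $O(\alpha(p))$ supersteps, with no further assumption;*
- *(b) $O(1)$ supersteps, for every $\sigma\le n$, if $n\ge p^{\log^*p}$;*
- *(c) $O(1)$ supersteps if $\sigma\le n^{1/\log^*p}$.*

*In (b) and (c), $\log^*$ may be replaced by $\alpha_r$ for any fixed $r\ge3$.*

Part (a) improves both the synchronisation cost and the slackness of [14]. It matches the linear-space round bound of [3] with $O(n)$ total work, which answers their work question for the suffix array. Parts (b) and (c) answer the question of [14] in the stated ranges. When both $\sigma$ and $p$ are $n^{\Omega(1)}$ we fall short of $O(1)$ supersteps at cost $O(n/p)$, and obtain $O(\alpha(p))$.

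Several ingredients are borrowed. Our samples are a weak form of the synchronising sets of Kempa and Kociumaka [10], whose treatment of periodic regions we follow. We thin them by the deterministic coin tossing of Cole and Vishkin [4], applied to substrings as by Kosolobov and Sivukhin [11]; see also [2]. The use of many synchronising sets at once, inside an inverse-Ackermann recursion, is due to [3].

We add two ingredients. The first is an alphabet reduction that preserves almost all non-periodicity. It lets us build a sample at any scale up to $T$ with linear work and only one global decision. The second is an order-preserving recoding. After one round of regular sampling [15], each symbol that still matters in a comparison of windows of length $t$ is replaced by a code of $O(\log p+\log t)$ bits, whatever the alphabet. This recoding gives part (b).

### 1.3 Paper Structure

Section 2 defines the samples, and Section 3 proves the reductions on which the algorithm rests. Section 4 describes the machine model and its basic routines. Section 5 presents and analyses the parallel algorithm, and Section 6 concludes.

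## 2 Synchronising Samples

In this section $x$ has length $m$, and $\tau$ is a power of two with $2\le\tau\le T\le m$. Put $L=3\tau$ and $R=9\tau$.

A position $i\ge0$ is *periodic* in a string if the window of length $L$ at $i$ has a period at most $\tau$. Let $P$ be the set of periodic positions of $x$. It contains every $i\ge m$, but not $m-1$.

For $i\in P$ with $i<m$, let $q$ be the least period of $x[i:i+L)$. Let $e=e(i)$ be the least index $e\ge i+L$ with $x[e]\ne x[e-q]$, which exists because $x[i]\neq0$. Define
$$d(i)=\begin{cases}(-1,\;e-i)&\text{if }x[e]<x[e-q],\\ (+1,\;i-e)&\text{if }x[e]>x[e-q].\end{cases}$$
For $i\notin P$, put $d(i)=(0,0)$.

**Lemma 1.** *With $i,q,e$ as above, $x[e-q']=x[e-q]$ for every period $q'\le\tau$ of $x[e-2\tau:e)$. Moreover, $P$ contains $[i:e-L]$ and is disjoint from $[e-L+1:e-L+\tau]$.*

*Proof.* Applying the two periods in turn gives $x[e-q']=x[e-q'-q]=x[e-q]$. Windows of length $L$ starting in $[i:e-L]$ have period $q$. A window starting in $[e-L+1:e-L+\tau]$ contains $x[e-2\tau:e+1)$. If it had a period $q'\le\tau$, then $x[e]=x[e-q']=x[e-q]$, a contradiction. □

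Next we shrink the alphabet. Call the intervals $[c\tau:(c+1)\tau)$ that meet $[0:m+L)$ *chunks*. For each chunk and each $q\in[1:\tau]$, take the first and the last index $k$ in the chunk with $x[k]\ne x[k+q]$, if there are any. These pairs $(k,q)$ are the *witnesses*. There are at most $5m/\tau$ chunks, and so at most $10m$ witnesses.

Write all symbols with the same number of base-$T$ digits. For each witness $(k,q)$, find the first digit position at which $x[k]$ and $x[k+q]$ differ, and join the two digit values by an edge. This gives a loopless multigraph on $[0:T)$, the *witness graph*.

Colour its vertices in increasing order with $\tau^2$ colours. Each vertex receives the least colour that minimises the number of monochromatic edges to earlier vertices. (A greedy cut plays a similar role in recompression [7].) Let $y$ be obtained from $x$, padding included, by replacing every digit by its colour. Each symbol of $y$ has $B=O(\log\tau)$ bits. A position is *bad* if it is periodic in $y$ but not in $x$.

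**Lemma 2.** *At most $30m/\tau$ positions are bad.*

*Proof.* At each vertex, at most a $1/\tau^2$ fraction of the edges to earlier vertices become monochromatic. So at most $10m/\tau^2$ witnesses $(k,q)$ satisfy $y[k]=y[k+q]$. Call these *collapsed*.

Let $i$ be bad, so that $i<m$, and let $q\le\tau$ be a period of $y[i:i+L)$. The interval $J=[i:i+L-q)$ contains some $k$ with $x[k]\ne x[k+q]$. Since $|J|\ge\tau$, it meets the chunk of $k$ in a prefix or a suffix of that chunk. Hence $J$ contains an index $k'$ such that $(k',q)$ is a witness, and this witness is collapsed. Each witness arises in this way for at most $L=3\tau$ values of $i$. □

Let $U_0\subseteq[0:m)$ be the set of non-periodic positions of $y$. The *identifier* of $i$ is $y[i:i+L)$, read as a string of $LB$ bits. Two elements of $U_0$ at distance $q\in[1:\tau]$ have different identifiers, since otherwise the left one would have period $q$.

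For $k=0,\ldots,\log\tau-1$, we obtain $U_{k+1}$ from $U_k$ as follows.

1. Link consecutive elements of $U_k$ whose distance is less than $2^{k+1}$.
2. An element with no link to its right gets tag $0$. Any other element gets tag $2b+\beta$. Here $b\in[1:LB]$ is the first bit position at which its identifier differs from that of its right neighbour, and $\beta$ is its own bit at that position.
3. Keep the elements whose tag is smaller than the tags of all their linked neighbours.

Put $U=U_{\log\tau}$ and $\Delta=12B\tau^2$.

**Lemma 3.** *Distinct elements of $U_k$ are at least $2^k$ apart. Every element of $U_0$ is within distance $\Delta$ of $U$. For $i\ge0$, the window $y[i:i+R)$ determines whether $i+2\tau\in U$.*

*Proof.* Linked elements have different tags: equal tags would be non-zero, and would say that the two identifiers agree at a bit where they differ. So no two linked elements are both kept, and the first claim follows by induction.

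From any element of $U_k$, moving repeatedly to a linked neighbour of smaller tag reaches $U_{k+1}$ in at most $2LB$ moves. The total distance over all stages is at most $\sum_k 2LB\cdot2^{k+1}<4LB\tau=\Delta$.

Membership in $U_0$ is determined by the identifier. Stage $k$ inspects positions less than $2^{k+1}$ to the left and less than $2^{k+2}$ to the right. Summing over $k$, membership of $i+2\tau$ in $U$ depends only on identifiers at positions in $[i:i+6\tau]$. These lie within $y[i:i+R)$. □

The *sample* $C\subseteq[0:m)$ consists of the positions $i\ge0$ such that

- exactly one of $i$ and $i+1$ lies in $P$, or
- $i\notin P$, and either $i$ is bad or $i+2\tau\in U$.

Since $m-1\in C$, the position $\mathrm{next}(i)=\min(C\cap[i:m))$ is defined for every $i\in[0:m)$.

**Lemma 4.** *The sample has the following properties.*

1. *$|C|\le35m/\tau$, and $x[i:i+R)$ determines whether $i\in C$.*
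2. *For $i\in[0:m)$, we have $\mathrm{next}(i)=e(i)-L$ if $i\in P$, and $\mathrm{next}(i)\le i+2\Delta$ otherwise.*
3. *Let $i\ne j$ and $\mathrm{lcp}(i,j)\ge2\Delta+R$. If $d(i)<d(j)$, then $s_i<s_j$. If $d(i)=d(j)$, then $\mathrm{next}(i)-i=\mathrm{next}(j)-j\le\mathrm{lcp}(i,j)$.*

*Proof.* (1) By Lemma 1, each finite maximal interval of $P$ is followed by $\tau$ non-periodic positions. So the first rule selects at most $2m/\tau+1\le3m/\tau$ positions. The second selects at most $30m/\tau+|U|\le32m/\tau$. By Lemma 3, both rules depend only on $x[i:i+R)$.

(2) The periodic case follows from Lemma 1. Suppose that $i\notin P$ and that $[i:i+2\Delta]$ is disjoint from $C$. By the first rule the whole interval avoids $P$, and by the second it has no bad position. Hence $i+\Delta+2\tau\in U_0$. Some $u\in U$ is within distance $\Delta$ of this position. Then $u-2\tau$ lies in the interval and belongs to $C$, a contradiction.

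(3) Either both positions are periodic or neither is. If neither is, then $d(i)=d(j)$, and the claim follows from (1) and (2).

If both are periodic, the two padded suffixes follow the same infinite periodic string, for $e(i)-i$ and $e(j)-j$ symbols respectively. Each then leaves it, downwards or upwards. A suffix that leaves downwards precedes one that leaves upwards. Of two that leave downwards, the one that leaves earlier is smaller; of two that leave upwards, it is larger. This is the order of $d$. If $d(i)=d(j)$, the suffixes agree on $e(i)-i=e(j)-j$ symbols, and (2) completes the proof. □

## 3 Sequential Reductions

The reductions below do not depend on the machine model. They are stated in terms of partial information about the suffix order.

**Definition 2.** An *$(f,t)$-key* of $x$ is a map $K$ from $[0:m)$ to an ordered set such that, for all $i\ne j$ with $\mathrm{lcp}(i,j)\ge f$,
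$$K(i)<K(j)\ \Rightarrow\ s_i<s_j,\qquad K(i)=K(j)\ \Rightarrow\ \mathrm{lcp}(i,j)\ge t.$$
A *$t$-key* is a $(0,t)$-key. We allow $t=\infty$.

The windows of length $t$ form a $t$-key. If $K$ is an $f$-key and $K'$ is an $(f,t)$-key, then the pair $(K,K')$ is a $t$-key. A key remains a key when it is *ranked*, that is, when its distinct values are replaced by $1,2,\ldots$ in order. A $t$-key with $t\ge m$ is an $\infty$-key, and ranking an $\infty$-key gives the rank of every suffix.

The first reduction shortens the string. For an integer $a\ge1$, let $\tau$ be the least power of two with $\tau\ge36a$. Fix an integer constant $c_0$ such that
$$\Lambda(a):=c_0a^3\ \ge\ 2\Delta+R\qquad\text{for all }a\ge1.$$
This is possible because $\Delta=O(\tau^2\log\tau)$. Assume $\Lambda(a)\le T\le m$, so that Section 2 applies.

Between each two consecutive elements $u<u'$ of $C$, insert the positions $u+R,u+2R,\ldots$ that are below $u'$. Let $u_0<u_1<\cdots$ be the resulting list. The *$a$-reduction* of $x$ is the string $x'$ in which $x'[k]$ is the rank of $x[u_k:u_k+2R)$ among these windows. Its length is at most $|C|+m/R\le36m/\tau\le m/a$.

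**Lemma 5.** *Let $K'$ be a $t$-key of $x'$. Put $K(i)=(d(i),K'(k))$, where $u_k=\mathrm{next}(i)$. Then $K$ is a $(\Lambda(a),t)$-key of $x$.*

*Proof.* Except at the end of the list,
$$u_{k+1}-u_k=\min\big(R,\ \mathrm{next}(u_k+1)-u_k\big).$$
By Lemma 4(1), this gap is determined by $x[u_k:u_k+2R)$.

Let $k\ne l$. If $x'[k]\ne x'[l]$, these symbols give the order of $s_{u_k}$ and $s_{u_l}$. Otherwise the two windows are equal, and therefore contain no padding. Both positions then have a successor in the list, at the same distance, which lies in $[1:R]$.

By induction, suffixes $k$ and $l$ of $x'$ are ordered like $s_{u_k}$ and $s_{u_l}$, and their lcp is at most $\mathrm{lcp}(u_k,u_l)$. The lemma now follows from Lemma 4(3). □

We call $K$ the *lift* of $K'$.

The second reduction is a form of prefix doubling [13], laid out as in [8]. Let $K$ be a ranked $t$-key of $x$, with $t\le m$. For each $\rho\in[0:t)$, write down $K(i)+1$ for $i=\rho,\rho+t,\ldots$ below $m$, followed by the separator $1$. The concatenation $z$ of these $t$ sequences has length at most $2m$. We call it the *interleaving* of $K$.

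**Lemma 6.** *A $v$-key of $z$, restricted to the positions that represent positions of $x$, is a $tv$-key of $x$.*

*Proof.* Let $i\ne j$. Read the corresponding suffixes of $z$ until they differ or one reaches a separator, and suppose $k$ symbols have matched. Then $\mathrm{lcp}(i,j)\ge kt$, so $i+kt$ and $j+kt$ are distinct and at most $m$.

If one of them equals $m$, its suffix of $x$ is a proper prefix of the other, and the separator gives the correct order. Otherwise two different values of $K$ give the correct order. So the two suffixes of $z$ are ordered like $s_i$ and $s_j$, and their lcp is exactly $k$. □

The third reduction compresses short windows. Fix $t$ and any collection of strings of length $t$, called *splitters*. A non-empty string is *rare* if it is not a substring of a splitter. Every string containing a rare string is rare. The *head* of a string $w$ of length $t$ is its shortest rare prefix, or $w$ itself if it has none.

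Let $z_1\le z_2\le\cdots$ be all non-empty suffixes of the splitters, and let $k$ be the number of them that are at most $w$. Let $\ell^-$ and $\ell^+$ be the lengths of the longest common prefixes of $w$ with $z_k$ and $z_{k+1}$, taken as $0$ for a missing neighbour. Then $f=\max(\ell^-,\ell^+)$ is the length of the longest prefix of $w$ that is not rare. With the convention $w[t]=0$, define
$$\mathrm{label}(w)=(k,\,-\ell^-,\,\ell^+,\,w[f]).$$

**Lemma 7.** *For strings $w\le w'$ of length $t$, we have $\mathrm{label}(w)\le\mathrm{label}(w')$. The labels are equal if and only if the heads are equal.*

*Proof.* The count $k$ is monotone in $w$. For fixed $k$, increasing $w$ cannot increase $\ell^-$ or decrease $\ell^+$. If the first three components agree, then $w$ and $w'$ share their first $f$ symbols, so $w[f]\le w'[f]$. If all four agree, so do the heads.

Conversely, suppose the heads are equal. If the head is not rare, then $w=w'$. If it is rare, no $z_j$ begins with it. The head alone then determines the order and the lcp relative to each $z_j$, as well as $w[f]$. □

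For $j\in[0:m+t)$, the *context* of $j$ is the shortest rare suffix of $x[j-t:j)$, if there is one. The *code* $\gamma(j)$ is the rank of $x[j]$ among the distinct symbols $x[j']$ at positions $j'\in[0:m+t)$ with the same context. If $j$ has no context, put $\gamma(j)=0$.

Let $w_i=x[i:i+t)$, and let $b_i$ be the length of its head.

**Lemma 8.** *The tuples*
$$K(i)=\big(\mathrm{label}(w_i),\ \gamma(i+b_i),\ldots,\gamma(i+t-1)\big),\qquad i\in[0:m),$$
*compare exactly as the windows $w_i$ do. In particular, $K$ is a $t$-key.*

*Proof.* If the labels of $w_i$ and $w_j$ differ, apply Lemma 7. Otherwise the windows have the same head, of some length $b$. If $b=t$, both the windows and the tuples are equal.

If $b<t$, the head is rare. Let $o\in[b:t)$, and suppose $x[i:i+o)=x[j:j+o)$. This string is rare, and its shortest rare suffix is the context of both $i+o$ and $j+o$. Hence $\gamma(i+o)$ and $\gamma(j+o)$ compare as $x[i+o]$ and $x[j+o]$ do. So the codes agree up to the first mismatch of the windows, and give the correct order there. □

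## 4 BSP Model

A BSP machine [16] has $p$ processors with private memories, joined by a network. A computation is a sequence of *supersteps* separated by barriers, and a message becomes available in the superstep after it is sent.

In each superstep, take the largest number of operations performed by one processor, and the largest number of words sent or received by one processor. Their sums over all supersteps are the *local computation* $W$ and the *communication* $H$. With $S$ supersteps, inverse bandwidth $g$ and barrier cost $l$, the running time is $O(W+Hg+Sl)$.

Each processor is a word RAM with the usual arithmetic and bitwise operations. Arrays, including the input and output, are *block distributed*: an array of length $m$ is cut into consecutive blocks of $\lceil m/p\rceil$ entries, at most one per processor.

We use the following sequential facts. For a string of length $m$ with symbols of $O(1)$ words, radix sorting ranks the symbols in $O(m+T)$ time. A further $O(m)$ deterministic time gives the suffix array [8], the lcp values of neighbouring suffixes [9], and a structure answering any lcp query in constant time [1]. Applied to the reversed string, this also gives leftward queries.

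A routine has *volume* $V$ if it takes $O(1)$ supersteps and has $W,H=O(V/p+\sqrt M)$. Recall that $T^3\le\sqrt M$.

**Lemma 9.** *The following deterministic routines are available, for $m=O(n)$.*

1. *Scans of $m$ entries have volume $m$. A scan computes prefix sums, or copies $O(1)$ words to each entry from the nearest marked entry on a given side.*
2. *Summing $p$ vectors of length $T^2$, one per processor, and giving the result to all processors has volume $0$.*
3. *Giving each processor the $O(T)$ array entries on either side of its block, each of $O(T)$ words, has volume $0$.*
4. *Ranking $m$ tuples of $\kappa=O(T)$ words has volume $m\kappa$.*

*Proof.* For (1) and (2), use a $T$-ary tree of processors, which has constant depth. In (3), each processor sends and receives $O(T)$ entries.

For (4), attach to each tuple its index, and pad the number of tuples to a power of two that is at least $T$. We use Leighton's columnsort [12]. It sorts a matrix with $u$ rows and $v$ columns, where $v\mid u$ and $u\ge2(v-1)^2$, by four phases of column sorting separated by fixed, arithmetically defined permutations. One phase uses an extra column of dummy items.

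For $N=2^b$ items, take $v=2^{\lfloor(b-1)/3\rfloor}$ and $u=N/v$. The conditions hold, and $N^{2/3}\le u\le2N^{2/3}$. Sort the columns recursively until their height is at most $T$. The recursion has constant depth, and the final height is at least $T^{2/3}$.

In each resulting phase, deal the columns evenly to the processors. Radix sort each column with radix equal to its height, which needs $O(1)$ passes per word. The total cost is $O((m/p+T)\kappa)$. Finally, compare neighbours, compute the ranks by a scan, and return them to the attached indices. □

## 5 BSP Algorithm

The construction has three subroutines. Algorithm 1 builds a reduction. Algorithm 2 uses many reductions at once to compute a $T$-key, with a slowly growing cost overhead. Algorithm 3 sorts very short windows. Algorithm 4 combines them, applying Algorithm 2 only to strings short enough to absorb its overhead.

**Algorithm 1.** *Parallel Reduction*

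**Parameters:** integer $a\ge1$ with $\Lambda(a)\le T$

**Input:** string $x$ of length $m\ge T$

**Output:** the $a$-reduction $x'$, and the values $d(i)$ and $\mathrm{next}(i)$

**Description:**

*Step 1 - Reduce the alphabet.* Each processor obtains $O(\tau)$ symbols on either side of its block. It finds the witnesses of the chunks that start in its block; the owner of position $m-1$ also handles the chunks beyond it. The local adjacency matrices of the witness graph are summed. Every processor computes the same greedy colouring, and then its own part of $y$.

*Step 2 - Construct the sample.* Each processor finds the periodic positions of $x$ and $y$ and runs the stages $U_0,U_1,\ldots$ on its extended block. By Lemma 4(1), this determines its part of $C$ without communication. Scans then give $\mathrm{next}(i)$, $d(i)$ and the numbered list $u_0,u_1,\ldots$.

*Step 3 - Name the sampled windows.* The piece $x[u_k:u_{k+1})$ is sent to the owner of entry $k$ of $x'$; the last piece is $x[m-1]$. Each owner obtains the $2R$ pieces following its own and assembles its windows $x[u_k:u_k+2R)$. The windows are then ranked. □

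**Algorithm 2.** *Multi-Scale Key Construction*

**Parameters:** integers $r\ge1$ and $k\in[1:T]$

**Input:** string $x$ of length $m$

**Output:** a ranked $t$-key of $x$, where $t=\min\big(T,\Lambda(2A_r(k))\big)$

**Description:**

*Recursion base.* If $m<T$, one processor sorts all the suffixes.

Otherwise, if $r=1$, let $c$ be a constant with $(k+1)^c\ge\Lambda(4k)$ for all $k\ge1$. Rank the windows of length $k+1$. Then, $c-1$ times, interleave the current key, rank the windows of length $k+1$ of the interleaving, and read off a new ranked key of $x$ by Lemma 6. Stop early once an $m$-key is reached.

In all other cases, perform the following steps.

*Step 1 - Reduce at all scales.* Put $a_j=A_r(j)$ and $J=\{j\in[0:k):\Lambda(2a_j)<T\}$. Simultaneously for all $j\in J$, build the $2a_j$-reduction $x_j$ of $x$ by Algorithm 1.

*Step 2 - Recurse.* Simultaneously for all $j\in J$, call Algorithm 2 on $x_j$ with parameters $r-1$ and $a_j$. Let $K_j$ be the lift of the result.

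*Step 3 - Combine the scales.* For each $i$, form the tuple consisting of $x[i:i+\Lambda(2))$ followed by the values $K_j(i)$ in increasing order of $j$. Rank these tuples. □

Simultaneous routines all use all $p$ processors and share their barriers. Their computation and communication costs add.

**Algorithm 3.** *Short Window Sorting*

**Parameters:** integer $t=O(\log^*n)$

**Input:** the input string $x$, of length $n$ over $[1:\sigma]$

**Output:** a ranked $t$-key of $x$

**Description:**

If $\sigma\le p$, pack each window of length $t$ into words, using $\lceil\log(\sigma+1)\rceil$ bits per symbol, and rank the results. Otherwise perform the following steps.

*Step 1 - Choose splitters.* Each processor sorts the windows of length $t$ that start in its block, keeping duplicates. It sends those in places $pt,2pt,3pt,\ldots$ to every processor. These windows are the splitters.

*Step 2 - Label heads and contexts.* Each processor computes $\mathrm{label}(w_i)$ and $b_i$ for its positions $i$. For its positions $j$, it also labels the reverse of $x[j-t:j)$ with respect to the reversed splitters; call this label $\lambda(j)$. The owner of position $n-1$ also handles $j\in[n:n+t)$. The label $\lambda(j)$ shows whether $j$ has a context. By Lemma 7, two positions with contexts have equal labels exactly when their contexts are equal.

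*Step 3 - Recode.* For every $j$ with a context, form the two tuples $(\lambda(j),x[j])$ and $(\lambda(j),-1)$. Rank all these tuples together. The code $\gamma(j)$ is the difference of the two ranks.

*Step 4 - Sort.* Form the tuples of Lemma 8. Write the codes in fields of $\lceil\log(p^2t+2t+1)\rceil$ bits, pad with zeros to $t$ fields, and pack the fields into words. Rank the results. □

**Algorithm 4.** *Parallel Suffix Array Construction*

**Parameters:** integer $r$ with $3\le r\le\max(3,\alpha(p))$

**Input:** string $x$ of length $n\ge p^{1+\varepsilon}$ over $[1:\sigma]$

**Output:** $SA_x$

**Description:**

*Step 1 - Reduce.* Put $k=\alpha_{r+1}(n)$ and $t=\Lambda(k)$. Build the $k$-reduction $x'$ of $x$ by Algorithm 1.

*Step 2 - Sort the sample suffixes.* Call Algorithm 2 on $x'$ with parameters $r+1$ and $k$, obtaining a $T$-key. Interleave it, call Algorithm 2 on the interleaving with the same parameters, and read off a ranked $T^2$-key of $x'$. Repeat until a $T^j$-key with $T^j\ge|x'|$ is reached.

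*Step 3 - Sort the short windows.* Compute a $t$-key $K$ of $x$ by Algorithm 3.

*Step 4 - Complete the order.* Let $K'$ be the lift of the key from Step 2. Rank the pairs $(K(i),K'(i))$, and send each index $i$ to the entry of $SA_x$ given by its rank. □

### 5.1 Algorithmic Analysis

**Lemma 10.** *Algorithm 1 has volume $m$, uniformly in $a$. Lifting a ranked key of $x'$ also has volume $m$.*

*Proof.* An extended block has length $b=O(m/p+\tau)$. In $O(b+T)$ time, its owner prepares lcp queries in both directions on its part of $x$, and later does the same for $y$.

In Step 1, each witness takes one query, and its edge takes constant time. This is $O(\tau)$ time per chunk and $O(b)$ in all. The matrices are summed by Lemma 9(2), and the colouring takes $O(T(T+\tau^2))=O(T^3)$ time.

In Step 2, periodic positions are found as follows. For each multiple $c$ of $\tau$ and each $q\le\tau$, two queries give the maximal interval of indices $k$ around $c$ on which $x[k]=x[k+q]$, within the extended block. For $i\in[c-\tau+1:c]$, the window at $i$ has period $q$ exactly when this interval contains $[i:i+L-q)$. These $i$ form an interval. One sweep takes the union of the $O(b)$ resulting intervals. The same method applies to $y$.

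A tag takes one lcp query and a search for the first differing bit of two symbols. The search takes constant time with a table of size $O(T^2)$. By Lemma 3, stage $k$ handles $O(b/2^k+1)$ elements, so all stages together take $O(b)$ time.

For periodic $i$, we have $e(i)=\mathrm{next}(i)+L$. By Lemma 1, the sign in $d(i)$ can be computed from any period $q'\le\tau$ of the window at $\mathrm{next}(i)$. The owner of that position finds such a period with at most $\tau$ queries. Ends of maximal periodic intervals are more than $\tau$ apart, so this takes $O(b)$ time. A scan distributes the signs.

In Step 3, the pieces are disjoint and have length at most $R$. So each processor sends $O(m/p+R)$ words, however dense its part of the sample is. It receives $O(R\lceil|x'|/p\rceil)=O(m/p+R)$ words, and then $O(R^2)$ words of following pieces. The windows have total length $2R|x'|=O(m)$, so Lemma 9(4) applies.

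A lift returns one word to each $u_k$ and performs a scan. □

**Lemma 11.** *Algorithm 2 is correct. For $r\le\log^*n+4$, it takes $O(r)$ supersteps and has $W,H=O(km/p+M)$.*

*Proof.* We prove correctness by induction on $r$. The case $r=1$ follows from Lemma 6 and $A_1(k)=2k$.

For $r\ge2$, we have $A_{r-1}(a_j)=a_{j+1}$. By induction and Lemma 5, $K_j$ is a
$$\big(\Lambda(2a_j),\ \min(T,\Lambda(2a_{j+1}))\big)\text{-key}.$$
The set $J$ is an initial segment of $[0:k)$, and the leading window in Step 3 is a $\Lambda(2a_0)$-key. So these keys compose. The result is a $\min(T,\Lambda(2a_k))$-key if $J=[0:k)$, and a $T$-key otherwise.

Each call takes $O(1)$ supersteps before and after its recursive calls, and calls of equal depth run together. This gives $O(r)$ supersteps.

Define the *weight* of a call as the product $km$ of its second parameter and its string length. Since $a_j\ge2^j$, we have $|J|\le\min(k,\log T)$. By Lemmas 9 and 10, a call costs
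$$O\big(km/p+\sqrt M\log T\big),$$
excluding its recursive calls. The weights of its children sum to at most
$$\sum_{j\in J}a_j\cdot\frac{m}{2a_j}\le\frac{km}{2}.$$
So the weights in the whole recursion tree sum to at most $2km$, independently of $r$.

There are at most $(\log T)^r$ calls. Their additive terms sum to $O(\sqrt M(\log T)^{r+1})$, which is $O(M)$ because $(\log T)^{r+1}=n^{o(1)}$. The required Ackermann values, truncated at $T$, are tabulated once in $O(rT)$ time. □

**Lemma 12.** *Algorithm 3 is correct, takes $O(1)$ supersteps, and has $W,H=O((1+t/h)M)$.*

*Proof.* If $\sigma\le p$, a window occupies $O(1+t\log\sigma/\log n)=O(1+t/h)$ words. Each processor packs its extended block once, and extracts each word of each window by shifts. Lemma 9(4) gives the bound.

Now let $p<\sigma$, so that $h=\log n/\log p$. In Step 1, the local order of the windows is read from the suffix array of the extended block in $O(M)$ time. Each processor selects at most $\lceil M\rceil/(pt)$ splitters of $t$ words each. It therefore sends and receives $O(M)$ words.

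For Step 2, a processor concatenates the splitters, each followed by a separator smaller than $0$, and appends its extended block. It builds the suffix array and neighbouring lcp values of this string of length $O(M)$. Two sweeps give, for every window, the number of splitter suffixes before it and its lcp with the nearest one on each side. These determine the label and the head length. The reversed instance is treated in the same way. Step 3 has volume $n$.

It remains to check that the codes fit their fields. Let $u$ be a rare string of length at most $t$. On each processor, the windows beginning with $u$ are consecutive in the local order, and none of them is a splitter. So there are fewer than $pt$ of them, and $u$ occurs at fewer than $p^2t$ positions of $[0:n)$. A context starts in $[-t:n+t)$, which allows at most $2t$ further occurrences. Hence
$$\gamma(j)\le p^2t+2t.$$

The $t$ fields thus occupy $O(t\log p+t\log t)$ bits. Since $t=O(\log^*n)$, this is $O(1+t/h)$ words. As in the first case, each processor packs the codes of its extended block once, and extracts each word in constant time. Lemma 9(4) bounds the cost of Step 4, and Lemma 8 gives correctness. □

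*Proof of Theorem 1.* For $r=\max(3,\alpha(p))$, the claimed cost is already $O(n/p)$, since $h\ge1$. Larger values of $r$ therefore need no separate treatment. We run Algorithm 4, noting that $r+1\le\log^*n+4$.

First we bound $t$. Put $j=\lceil\log\alpha_r(n)\rceil$. Then $A_{r+1}(j)\ge2^j\ge\alpha_r(n)$, and so $A_{r+1}(j+1)\ge A_r(\alpha_r(n))\ge n$. Hence $k\le j+1$, and
$$t=c_0k^3=O(\alpha_r(n))=O(\log^*n).$$
In particular $k\le t\le T$ for large $n$, so all subroutines are called with admissible parameters.

Step 1 has volume $n$ and gives $|x'|\le n/k$.

In Step 2, each call returns a $T$-key, because $A_{r+1}(k)\ge n$. By Lemma 6, after $O(\log n/\log T)=O(1)$ calls we have an $\infty$-key of $x'$. Each call is on a string of length at most $2n/k$. By Lemma 11, the step takes $O(r)$ supersteps and has $W,H=O(M)$.

Step 3 takes $O(1)$ supersteps and costs $O((1+\alpha_r(n)/h)M)$, by Lemma 12.

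By Lemma 5, $K'$ is a $(t,\infty)$-key of $x$. So $(K,K')$ is an $\infty$-key, and Step 4 produces $SA_x$ with volume $n$.

Finally we replace $\alpha_r(n)$ by $\alpha_r(p)$. Let $\mu=\max(p,\lceil h\rceil)$. Since $h\ge\log n/\log p$, we have $n\le\mu^\mu\le2^{2^\mu}$. For $r\ge3$, the inequality $A_r(k+1)\ge2^{A_r(k)}$ then gives
$$\alpha_r(n)\le\alpha_r(\mu)+2\le\alpha_r(p)+h+3.$$
Therefore $1+\alpha_r(n)/h=O(1+\alpha_r(p)/h)$. □

## 6 Conclusion

For $n\ge p^{1+\varepsilon}$ and integer alphabets of size $\sigma\le n$, a suffix array can be built deterministically with $O(n/p)$ computation and communication in $O(\alpha(p))$ supersteps. The number of supersteps is constant whenever $\min(\sigma,p)\le n^{1/\alpha_r(p)}$ for some fixed $r\ge3$.

We have not obtained a constant number of supersteps at these costs when both $\sigma$ and $p$ are $n^{\Omega(1)}$. For fixed $r$, only Step 3 of Algorithm 4 exceeds $O(n/p)$ in that range. It would suffice to sort windows of length $O(\alpha_r(n))$ deterministically, in $O(1)$ supersteps with $O(n/p)$ computation and communication, for a single fixed $r$.
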